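\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\vec}[1]{\mathbf{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Tails of Diagonal Elements of the Wishart Inverse:\\
A Proof by Rescaling the Eigenvector Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the large-deviation formulas of Moustakas for a diagonal element of $(\vec I+\rho\vec H^\dagger\vec H)^{-1}$ and of $(\vec H^\dagger\vec H)^{-1}$, where $\vec H$ is an $M\times N$ matrix with independent $\mathcal{CN}(0,1/N)$ entries and $M\ge N$. A rescaling of the eigenvector weights turns conditioning on this element into fixing the length of one column of $\vec H$, at the cost of one determinant. The exact density, and with it the rate function on the whole positive axis, follow in a few lines. The same rescaling describes the conditioned matrix as $N\to\infty$, when $\rho$ and the value of the element are fixed and $M/N$ has a finite limit. Beyond either of two critical values exactly one eigenvalue leaves the bulk, and we obtain its position and weight. The individual bulk weights are asymptotically exponential with the predicted means, except at a critical edge, where the predicted mean is infinite.
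\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

In a multi-antenna link with a linear receiver, the quality of a data stream is measured by its signal to interference and noise ratio (SINR). For the minimum mean square error (MMSE) and zero-forcing (ZF) receivers in uncorrelated Rayleigh fading, the SINR is determined by one diagonal element of the inverse of a shifted Wishart matrix. Its small fluctuations were studied by Tse and Zeitouni \cite{TZ}. Outage probabilities, however, depend on its tails.

Moustakas \cite{Mou} computed these tails by a Coulomb gas argument. With $N$ transmit antennas, $M=\alpha N$ receive antennas and power $\rho$, he found that the density of $z=\mathrm{SINR}/\rho$ for the MMSE receiver is, to leading exponential order, proportional to
\begin{equation}\label{eq:target}
 \frac{z^M e^{-Nz}}{(\rho^{-1}+z)^N},\qquad z>0 .
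\end{equation}
He also found the mean eigenvector weights given $z$, and observed that one eigenvalue separates from the others when $|z-\alpha|>\sqrt\alpha$. The argument uses a formal path integral and two different saddle points, whose exponents turn out to agree.

There are other routes to the density. The Gamma law in the ZF case is classical \cite{WSG}. The finite-size MMSE law is also known: it goes back to Gao, Smith and Clark \cite{GSC}, see also \cite{KS,LY}. Kieburg, Akemann, Alfano and Caire \cite{KAAC} derived it for a wider class of ensembles, using the joint eigenvalue density, the Harish-Chandra--Itzykson--Zuber integral, biorthogonal polynomials, an Andr\'eief identity and a Laplace inversion. Moustakas and Kazakopoulos \cite{MK} extended \eqref{eq:target} to correlated channels by steepest descent, relying on a central limit theorem that they do not formally prove. These works concern the law of the SINR, not the spectrum conditioned on it.

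In this paper we obtain both from one observation (Lemma~\ref{lem:change}): after a rescaling of the eigenvector weights, $z$ plays the role of a diagonal element of the Wishart matrix \emph{itself}. In \eqref{eq:target}, the numerator then comes from the Gamma density of that element, and the denominator is a Jacobian. The exact density requires only a one-dimensional integral and the mean of a Gamma variable. We use no joint eigenvalue density, group integral or contour integral, and the proof of \eqref{eq:target} has no separate regimes. For the conditioned spectrum, the only limit theorem of random matrix theory that we quote is the Marchenko--Pastur law.

The individual tools are classical. The Jacobian is that of the angular Gaussian distribution \cite{Tyler,Kent}, and the factorization of Wishart determinants is in \cite{Goodman}. The bidiagonal model, its comparison with a deterministic matrix and the use of Gershgorin's theorem come from \cite{Trotter,Silverstein,DE}. Bloemendal and Vir\'ag \cite{BV} used the fact that a spike changes a single entry of this model. Our rescaling identifies the detachment with the transition of Baik, Ben Arous and P\'ech\'e \cite{BBP}. For spiked matrices, the outlier weight was computed by Paul \cite{Paul} and averaged bulk weights by Noiry \cite{Noiry}. We prove what we need of all these. The contribution here is the reduction that makes them applicable, together with a moment recursion for a single bulk weight.

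{\em Outline:} Section~\ref{sec:problem} fixes the model and states the two theorems, which are proved in Section~\ref{sec:technical}. Section~\ref{sec:compare} matches them with the formulas of \cite{Mou}, and Section~\ref{sec:conclusion} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Statement}
\label{sec:problem}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $M\ge N\ge2$, let $\vec H$ be an $M\times N$ matrix with independent $\mathcal{CN}(0,1/N)$ entries, and put $\vec W=\vec H^\dagger\vec H$. Denote the eigenvalues of $\vec W$ by $0<x_1<\dots<x_N$. The \emph{weight} $w_j$ is the squared modulus of the first component of the $j$-th unit eigenvector. By unitary invariance, $\vec w$ is independent of $\vec x$ and uniform on the simplex $\{w_j\ge0,\ \sum_jw_j=1\}$. We write $\Gamma_n$ for a sum of $n$ independent exponential variables of mean one.

\subsection{MMSE and ZF Receivers}

At power $\rho>0$, the SINR of the first stream is $1/[(\vec I+\rho\vec W)^{-1}]_{11}-1$ for the MMSE receiver and $\rho/[\vec W^{-1}]_{11}$ for the ZF receiver. Set $\eps=1/\rho$ in the first case and $\eps=0$ in the second. In both cases the SINR is $\rho Z$, where
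\begin{equation}\label{eq:Z}
 \frac1{\eps+Z}=\left[(\eps+\vec W)^{-1}\right]_{11}=\sum_{j=1}^N\frac{w_j}{\eps+x_j}.
\end{equation}
All limits below are taken as $N\to\infty$, with $\eps\ge0$ fixed and $M/N\to\alpha\in[1,\infty)$.

\subsection{Results}

Define
\begin{equation}\label{eq:Phi}
 \Phi(z)=z-\alpha\ln z+\ln(\eps+z),\qquad
 z_{erg}=\frac{\alpha-1-\eps+\sqrt{(\alpha-1-\eps)^2+4\alpha\eps}}2 .
\end{equation}
Since $z(\eps+z)\Phi'(z)=z^2-(\alpha-1-\eps)z-\alpha\eps$, the function $\Phi$ is minimal at $z_{erg}$. When $\eps=0$ and $\alpha=1$, this is to be read as $\Phi(z)=z$ and $z_{erg}=0$.

\begin{theorem}[Density]\label{thm:density}
For all $M\ge N\ge2$ and $\eps\ge0$, the density of $Z$ on $(0,\infty)$ is
\begin{equation}\label{eq:exact}
 f(z)=\frac{N^M}{(M-1)!}\,\frac{z^{M-1}e^{-Nz}}{(\eps+z)^N}\,\bigl(\eps A_M+zA_{M-1}\bigr),
\end{equation}
where, with $0^0=1$,
\[
 A_m=\sum_{k=0}^{N-1}\binom{N-1}{k}\frac{m!}{(m-k)!}\,\frac{\eps^{N-1-k}}{N^k}.
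\]
In particular, $f(z)$ is exactly proportional to $z^{M-N}e^{-Nz}$ when $\eps=0$. If $\eps$ is fixed and $M/N\to\alpha\in[1,\infty)$, then uniformly on compact subsets of $(0,\infty)$,
\begin{equation}\label{eq:rate}
 -\frac1N\ln f(z)\longrightarrow\Phi(z)-\Phi(z_{erg}).
\end{equation}
\end{theorem}

The Marchenko--Pastur theorem \cite{MP} states that, without conditioning, $N^{-1}\sum_j\delta_{x_j}$ converges weakly in probability to the law with density
\[
 p_0(x)=\frac{\sqrt{(x-a)(b-x)}}{2\pi x}\quad\text{on }[a,b],
 \qquad a=(\sqrt\alpha-1)^2,\quad b=(\sqrt\alpha+1)^2 .
\]
Let $\prob_z$ and $\ex_z$ refer to the conditional law of $(\vec x,\vec w)$ given $Z=z$. We take the version that is continuous in $z$, which is constructed below. Put
\[
 d=z-\alpha,\qquad y=z\Bigl(1+\frac1d\Bigr)\quad(d\neq0).
\]
Set $j_*=N$ if $d>\sqrt\alpha$ and $j_*=1$ if $d<-\sqrt\alpha$, and call the other indices \emph{bulk indices}. If $|d|\le\sqrt\alpha$, every index is a bulk index.

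\begin{theorem}[Conditioned spectrum]\label{thm:spectrum}
Fix $z>0$ and $\eps\ge0$, and let $M/N\to\alpha\in[1,\infty)$. The following hold under $\prob_z$.
\begin{enumerate}
\item[(a)] In probability, $N^{-1}\sum_j\delta_{x_j}$ converges weakly to $p_0$, and the largest distance from a bulk eigenvalue to $[a,b]$ tends to zero.
\item[(b)] If $|d|>\sqrt\alpha$, then $y\notin[a,b]$, $x_{j_*}\to y$ in probability, and
\begin{equation}\label{eq:wstar}
 w_{j_*}\longrightarrow\frac{\eps+y}{\eps+z}\;\frac zy\,\Bigl(1-\frac{\alpha}{d^2}\Bigr)
\end{equation}
in probability and in mean.
\item[(c)] Let $x\in[a,b]$. If $|d|=\sqrt\alpha$, assume that $x$ is not the edge $y$. Let $j=j(N)$ be bulk indices with $j/N\to\int_a^xp_0$. Then $x_j\to x$ in probability, and $Nw_j$ converges, in law and with all moments, to an exponential variable of mean
\begin{equation}\label{eq:t}
 t(x|z)=\frac{\eps+x}{\eps+z}\;\frac{z}{z-d(x-z)} .
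\end{equation}
When $\eps=x=0$, the limit is the constant $0$.
\end{enumerate}
\end{theorem}

The case excluded in (c) is exactly the one in which the denominator of \eqref{eq:t} vanishes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Technical Analysis}
\label{sec:technical}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

We replace $w_j$ by the share of the $j$-th term in the sum \eqref{eq:Z},
\begin{equation}\label{eq:v}
 v_j=\frac{\eps+Z}{\eps+x_j}\,w_j .
\end{equation}
Then $\sum_jv_j=1$ and $\sum_jv_j(\eps+x_j)=\eps+Z$. Therefore
\begin{equation}\label{eq:linear}
 Z=\sum_jv_jx_j,\qquad\text{just as}\qquad W_{11}=\sum_jw_jx_j .
\end{equation}

\begin{lemma}\label{lem:change}
For every measurable $F\ge0$,
\begin{equation}\label{eq:change}
 \ex\,F(\vec x,\vec v)=\ex\left[F(\vec x,\vec w)\,\frac{\det(\eps+\vec W)}{(\eps+W_{11})^N}\right].
\end{equation}
\end{lemma}

\begin{proof}
Fix $\vec x$. The uniform vector $\vec w$ can be realized as $N$ independent exponentials of rate one, divided by their sum. Hence $\vec v$ consists of independent exponentials of rates $\eps+x_j$, divided by their sum $r$. Integrating out $r$, the density of $(v_1,\dots,v_{N-1})$ is
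\begin{equation}\label{eq:vdensity}
 \prod_j(\eps+x_j)\int_0^\infty r^{N-1}e^{-r(\eps+\sum_jv_jx_j)}\,dr
 =(N-1)!\,\frac{\prod_j(\eps+x_j)}{(\eps+\sum_jv_jx_j)^N}.
\end{equation}
The density of $\vec w$ is the constant $(N-1)!$, so \eqref{eq:change} follows from \eqref{eq:linear}.
\end{proof}

The entry $W_{11}$ is the squared length of the first column of $\vec H$, and has the law of $\Gamma_M/N$. Conditioning on $W_{11}=z$ rescales that column to length $\sqrt z$ and leaves the others unchanged. Write $\langle\cdot\rangle_z$ for the resulting expectation. By \eqref{eq:linear} and \eqref{eq:change},
\begin{align}
 f(z)&=\frac{N^Mz^{M-1}e^{-Nz}}{(M-1)!}\;\frac{\langle\det(\eps+\vec W)\rangle_z}{(\eps+z)^N},\label{eq:f}\\
 \ex_zF(\vec x,\vec v)&=\frac{\langle F(\vec x,\vec w)\det(\eps+\vec W)\rangle_z}{\langle\det(\eps+\vec W)\rangle_z}.\label{eq:cond}
\end{align}
Two moments of the determinant will suffice, the first for Theorem~\ref{thm:density} and the second for Theorem~\ref{thm:spectrum}.

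\begin{lemma}\label{lem:det}
For all $z>0$,
\[
 \langle\det(\eps+\vec W)\rangle_z=\eps A_M+zA_{M-1},\qquad
 \langle\det(\eps+\vec W)^2\rangle_z\le(M+1)\,\langle\det(\eps+\vec W)\rangle_z^2 .
\]
\end{lemma}

\begin{proof}
Expand in principal minors:
\[
 \det(\eps+\vec W)=\sum_{S\subseteq\{1,\dots,N\}}\eps^{N-|S|}\det\vec W_S .
\]
Apply Gram--Schmidt to the columns of $\vec H$ indexed by $S$. This shows that $N^{|S|}\det\vec W_S$ is a product of independent variables $\Gamma_M,\Gamma_{M-1},\dots,\Gamma_{M-|S|+1}$, with the first replaced by $Nz$ when $1\in S$. Since $\ex\,\Gamma_n=n$, the sets not containing $1$ contribute $\eps A_M$ to the mean, and the others contribute $zA_{M-1}$.

Next, $\ex\,\Gamma_n^2/(\ex\,\Gamma_n)^2=(n+1)/n$, and the product of these ratios over $1\le n\le M$ is $M+1$. So the $L^2$ norm of each term is at most $\sqrt{M+1}$ times its mean. The triangle inequality gives the same bound for the sum.
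\end{proof}

\subsection{The Density: Proof of Theorem~\ref{thm:density}}

Formula \eqref{eq:exact} is \eqref{eq:f} combined with Lemma~\ref{lem:det}. Comparing terms gives $1/N\le A_{M-1}/A_M\le1$, because $1/N\le(M-k)/M\le1$ for $0\le k\le N-1$. So $f$ is a constant, times a function with values in $[1/N,1]$, times
\[
 K(z)=\frac{z^{M-1}e^{-Nz}}{(\eps+z)^{N-1}}=e^{-z}\,e^{-(N-1)\Phi_N(z)} .
\]
Here $\Phi_N$ is $\Phi$ with $\alpha$ replaced by $(M-1)/(N-1)\ge1$. As $\int f=1$, we obtain
\begin{equation}\label{eq:sandwich}
 \frac1N\,\frac{K(z)}{\int_0^\infty K}\le f(z)\le N\,\frac{K(z)}{\int_0^\infty K}
 \qquad\text{for all }z>0 .
\end{equation}

Now $\Phi_N\to\Phi$ locally uniformly. Also $\inf\Phi_N\to\Phi(z_{erg})$, because by \eqref{eq:Phi} the minimal value is continuous in $\alpha\ge1$. (For $\eps=0$ it equals $(\alpha-1)(1-\ln(\alpha-1))$, which tends to $0$ as $\alpha\downarrow1$.) Bound $\int K$ from above by $e^{-(N-1)\inf\Phi_N}$, and from below by the integral over a compact interval on which $\Phi$ is nearly minimal. This gives $N^{-1}\ln\int K\to-\Phi(z_{erg})$, and \eqref{eq:rate} follows from \eqref{eq:sandwich}. \qed

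\subsection{The Conditioned Matrix}
\label{sec:model}

We turn to Theorem~\ref{thm:spectrum}. Multiply $\vec H$ on the left by a unitary matrix that makes its first column a positive multiple of $\vec e_1$. Then rotate columns $2,\dots,N$ so that the rest of the first row reduces to one positive entry, and repeat on the remaining block. Each rotation is independent of the block still to be treated, which therefore stays Gaussian. Discarding the zero rows leaves an upper bidiagonal $N\times N$ matrix $\vec B$ with independent positive entries \cite{Silverstein,DE}:
\[
 NB_{kk}^2\sim\Gamma_{M-k+1},\qquad NB_{k,k+1}^2\sim\Gamma_{N-k}.
\]
The rotations on the right fix $\vec e_1$. Hence $\vec B^T\vec B$ has the same eigenvalues and weights as $\vec W$, and $B_{11}^2=W_{11}$.

By \eqref{eq:cond} we may thus realize $\prob_z$ as follows. \emph{Set $B_{11}=\sqrt z$ and reweight the law of the other entries by $\det(\eps+\vec B^T\vec B)$. Then $\vec x$ and $\vec v$ are the eigenvalues and weights of $\vec B^T\vec B$, and $w_j=v_j(\eps+x_j)/(\eps+z)$.} The spectrum is simple, since $\vec B^T\vec B$ is tridiagonal with nonzero off-diagonal entries. So $(\vec x,\vec v)$ depends continuously on $B_{11}$. By dominated convergence, $\ex_zF$ is continuous in $z$ for every continuous $F$ of polynomial growth.

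The matrix $\vec J=\vec B\vec B^T$ also has eigenvalues $\vec x$. Let $\Omega$ be the event that each random entry of $\vec B$ is within $N^{-1/4}$ of $\sqrt{n/N}$, where $n$ is the index of its Gamma variable. Chernoff's bound and the inequality $u-1-\ln u\ge(\sqrt u-1)^2$ give
\[
 \prob\bigl(|\sqrt{\Gamma_n}-\sqrt n|>r\bigr)\le2e^{-r^2},
 \qquad\text{so}\qquad\langle1_{\Omega^c}\rangle_z\le4Ne^{-\sqrt N}.
\]
Before reweighting, $\tr\vec J$ has the law of $z+\Gamma_{M(N-1)}/N$, whose moments grow polynomially in $N$. By H\"older's inequality and Lemma~\ref{lem:det}, for each fixed $p\ge0$,
\begin{equation}\label{eq:bad}
 \ex_z\bigl[(N+\tr\vec J)^p\,1_{\Omega^c}\bigr]
 \le\sqrt{M+1}\;\bigl\langle(N+\tr\vec J)^{4p}\bigr\rangle_z^{1/4}\,\langle1_{\Omega^c}\rangle_z^{1/4}\longrightarrow0 .
\end{equation}
We may therefore work on $\Omega$. All terms $o(1)$ below are uniform on that event.

We have $J_{kk}=B_{kk}^2+B_{k,k+1}^2$, with $B_{N,N+1}=0$, and $J_{k,k+1}=B_{k,k+1}B_{k+1,k+1}$. Since $\vec J$ is tridiagonal, on $\Omega$ we get
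\begin{equation}\label{eq:J}
 \bigl\|\vec J-\vec J^0-d\,\vec e_1\vec e_1^T\bigr\|=o(1),
\end{equation}
where $\vec J^0$ is the deterministic symmetric tridiagonal matrix with entries
\[
 J^0_{kk}=\alpha+1-2\tau,\qquad J^0_{k,k+1}=\sqrt{(\alpha-\tau)(1-\tau)},\qquad\tau=k/N .
\]
Without conditioning, the same estimate holds with $d=0$, with probability tending to one. By the Marchenko--Pastur theorem and Weyl's inequality, the empirical eigenvalue distribution of $\vec J^0$ therefore tends to $p_0$. A rank-one term does not affect this limit, by interlacing. So \eqref{eq:J} proves the first assertion of (a).

Up to $o(1)$, the $k$-th Gershgorin interval of $\vec J^0$ lies between the numbers $(\sqrt{\alpha-\tau}\pm\sqrt{1-\tau})^2$. The larger one is at most $b$, and their product is $(\alpha-1)^2=ab$, so the smaller one is at least $a$. Thus all Gershgorin intervals of $\vec J^0$, and hence all its eigenvalues, lie within $o(1)$ of $[a,b]$.

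\subsection{Region with $|z-\alpha|\le\sqrt\alpha$}

The term $d\,\vec e_1\vec e_1^T$ moves only the first Gershgorin interval, which becomes, up to $o(1)$,
\[
 [\,\alpha+1+d-\sqrt\alpha,\ \alpha+1+d+\sqrt\alpha\,].
\]
This is contained in $[a,b]$ precisely when $|d|\le\sqrt\alpha$. No eigenvalue detaches, and (a) is proved in this region.

\subsection{Region with $|z-\alpha|>\sqrt\alpha$}

By interlacing, the term $d\,\vec e_1\vec e_1^T$ can move only the eigenvalue of index $j_*$ out of the interval spanned by the spectrum of $\vec J^0$. This completes the proof of (a).

For (b), put $q=\sqrt\alpha/d$, so that $|q|<1$. Then
\begin{equation}\label{eq:y}
 y=\alpha+1+d+\sqrt\alpha\,q=\alpha+1+\sqrt\alpha\,(q+q^{-1}).
\end{equation}
The last expression shows that $y\notin[a,b]$. Also $y=z(1+1/d)>0$, since $|d|>1$.

Consider the vector $\psi_k=\sqrt{1-q^2}\,q^{k-1}$, $1\le k\le N$, whose norm tends to one. For fixed $k$ we have $J^0_{kk}\to\alpha+1$ and $J^0_{k,k+1}\to\sqrt\alpha$. The two expressions in \eqref{eq:y} then show, respectively, that the first coordinate and each later coordinate of $(\vec J-y)\psi$ tend to zero. The $k$-th coordinate is $O(|q|^k)$ uniformly in $N$, so
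\[
 \|(\vec J-y)\psi\|=o(1).
\]
Expand $\psi$ in eigenvectors of $\vec J$. The bulk eigenvalues stay away from $y$, so their eigenvectors contribute $o(1)$ in norm. Hence $x_{j_*}=y+o(1)$, and the corresponding real unit eigenvector is $\phi=\pm\psi+o(1)$.

The matching unit eigenvector of $\vec B^T\vec B$ is $\vec B^T\phi/\sqrt{x_{j_*}}$. Its first component is $\sqrt z\,\phi_1/\sqrt{x_{j_*}}$, so
\[
 v_{j_*}=\frac zy\,(1-q^2)+o(1).
\]
With \eqref{eq:v} this gives \eqref{eq:wstar}. Convergence in mean follows because $0\le w_{j_*}\le1$.

\subsection{Weights in the Bulk}

It remains to prove (c), for which one integration by parts covers both regions. Fix $j$ and an integer $m\ge1$. For distinct $j,k,l$, consider the derivative
\[
 (x_k-x_l)\frac{\partial}{\partial v_j}+(x_l-x_j)\frac{\partial}{\partial v_k}+(x_j-x_k)\frac{\partial}{\partial v_l}.
\]
Applied to $v_j^mv_kv_l$, it gives
\[
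 D_{kl}=m(x_k-x_l)\,v_j^{m-1}v_kv_l+(x_l-x_j)\,v_j^mv_l+(x_j-x_k)\,v_j^mv_k .
\]
For fixed $\vec x$, motion in this direction preserves $\sum_iv_i$ and $Z=\sum_iv_ix_i$, and hence the density \eqref{eq:vdensity}. A line in this direction leaves the simplex where one of $v_j,v_k,v_l$ vanishes, so $D_{kl}$ has integral zero along each such chord. By Fubini's theorem, $\ex[h(Z)D_{kl}]=0$ for every bounded measurable $h$. Thus $\ex_zD_{kl}=0$ for almost every $z$, and by continuity for every $z>0$.

Put $\xi_k=x_k-z$, $\bar\xi=N^{-1}\sum_k\xi_k$ and $\sigma=\sum_kv_k\xi_k^2$. Define $D_{kl}$ by the same formula for all $k,l$, so that
\[
 D_{kk}=0,\qquad D_{jl}=-D_{lj}=(m-1)(\xi_j-\xi_l)\,v_j^mv_l .
\]
Under $\prob_z$ we have $\sum_kv_k=1$ and $\sum_kv_k\xi_k=0$. Consequently
\[
 \sum_{k,l}\xi_kD_{kl}=m\sigma v_j^{m-1}-N(\sigma+\bar\xi\,\xi_j)\,v_j^m .
\]
The terms with $k=j$ or $l=j$ add up to $(m-1)(\sigma+\xi_j^2)v_j^m$, and all other terms have mean zero. For $T=Nv_j$ we obtain the exact recursion
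\begin{equation}\label{eq:recursion}
 m\,\ex_z\bigl[\sigma\,T^{m-1}\bigr]
 =\ex_z\Bigl[\Bigl(\sigma+\bar\xi\,\xi_j+\frac{m-1}N(\sigma+\xi_j^2)\Bigr)T^m\Bigr].
\end{equation}

Now let $j$ be as in (c). The distribution function of $p_0$ is continuous and strictly increasing on $[a,b]$, and both assertions of (a) were proved uniformly on $\Omega$. Hence $x_j=x+o(1)$ on $\Omega$. On the same event,
\[
 \sigma=\bigl[(\vec B^T\vec B-z)^2\bigr]_{11}=zB_{12}^2=z+o(1),\qquad
 \bar\xi=\frac{\tr\vec J}N-z=-d+o(1).
\]
Since $T\le N$ and $|\xi_k|\le z+\tr\vec J$, the contribution of $\Omega^c$ is negligible by \eqref{eq:bad}. So \eqref{eq:recursion} becomes
\[
 m\,(z+o(1))\,\ex_zT^{m-1}=\bigl(z-d(x-z)+o(1)\bigr)\,\ex_zT^m+o(1).
\]
The affine function $x\mapsto z-d(x-z)$ equals $(\sqrt\alpha+d)^2$ at $a$ and $(\sqrt\alpha-d)^2$ at $b$. It is therefore positive on $[a,b]$, except at the edge excluded in (c). Induction on $m$ gives
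\[
 \ex_zT^m\longrightarrow m!\,\Bigl(\frac z{z-d(x-z)}\Bigr)^m .
\]
Finally, $Nw_j=T(\eps+x_j)/(\eps+z)$. Using \eqref{eq:bad} once more, $\ex_z(Nw_j)^m\to m!\,t(x|z)^m$ for all $m$. The exponential law is determined by its moments, so (c) follows. This completes the proof of Theorem~\ref{thm:spectrum}. \qed

If $|d|\ne\sqrt\alpha$, then $t(\cdot|z)$ is bounded on $[a,b]$. Applying (c) along subsequences shows that in this case $\ex_zw_j=O(1/N)$ uniformly over all bulk indices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison with the Coulomb Gas Formulas}
\label{sec:compare}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

We check that the theorems give the formulas of \cite{Mou}, including the constants. Equation numbers attributed to \cite{Mou} refer to its arXiv version.

\emph{Exponent.} Suppose $z_{erg}>0$, and let $R=\sqrt{(\eps+a)(\eps+b)}$, which is the square root in \eqref{eq:Phi}. The quadratic equation for $z_{erg}$ gives
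\begin{align*}
 \bigl(\sqrt{\eps+a}+\sqrt{\eps+b}\bigr)^2&=4\alpha(\eps+z_{erg})/z_{erg},\\
 \bigl(\sqrt{b(\eps+a)}+\sqrt{a(\eps+b)}\bigr)^2&=4z_{erg}(\eps+z_{erg}).
\end{align*}
With these substitutions, the exponent $E_0(z)$ of \cite[Eq.~(32)]{Mou} is exactly $\Phi(z)-\Phi(z_{erg})$. The variance parameter of its quadratic approximation is
\[
 \frac1{\Phi''(z_{erg})}=\frac{z_{erg}(\eps+z_{erg})}R=\frac{(\alpha-1)R+(\alpha-1)^2+(\alpha+1)\eps}{2R}.
\]
This is \cite[Eq.~(35)]{Mou} once the term $\rho(\alpha-1)$ in the numerator there is read as $\rho(\alpha-1)^2$, as its ZF limit $\alpha-1$ requires.

\emph{Weights.} For $d\ne0$ we have $y-z=z/d$. With $s(x)=1/(\eps+x)$, formula \eqref{eq:t} becomes
\[
 t(x|z)=\frac{(\eps+x)(y-z)}{(\eps+z)(y-x)}=\frac{s(z)-s(y)}{s(x)-s(y)}
\]
wherever the last quotient is defined, as in \cite[Eqs.~(40), (55)]{Mou}. For $\eps=1/\rho$, the limit \eqref{eq:wstar} equals
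\[
 1-\frac{z\bigl((1+\rho\alpha)d+\rho\alpha\bigr)}{(1+\rho z)\,d^2\,(d+1)},
\]
which is the mean weight in \cite[Eq.~(56)]{Mou}. The text accompanying that equation describes the law of the detached weight as exponential. Theorem~\ref{thm:spectrum}(b) shows that this weight instead concentrates at the stated mean.

\emph{A finite-size check.} For $M=N=2$, formula \eqref{eq:exact} reads
\[
 f(z)=\frac{4ze^{-2z}\bigl(\eps(\eps+1)+z(\eps+\tfrac12)\bigr)}{(\eps+z)^2}
 =-\frac{d}{dz}\left[e^{-2z}\Bigl(1+\frac{2\eps z}{\eps+z}\Bigr)\right],
\]
which has total mass one.

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

In the variables \eqref{eq:v}, prescribing the SINR of an uncorrelated Gaussian channel amounts to prescribing the length of one column and inserting a determinant. The mean of this determinant is affine in $z$, which gives the density. Its relative second moment is at most $M+1$, so it cannot change the typical spectrum. This also explains why the two saddle points of \cite{Mou} yield one exponent. The large deviation is carried by a single Gamma variable, whose density is analytic on $(0,\infty)$. The critical values $\alpha\pm\sqrt\alpha$ only mark where that variable begins to push an eigenvalue out of the bulk.

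\end{document}
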